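\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of Variational Posterior Contraction\\ for Sparse Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Song and Cheng (2020) gave a Hellinger contraction rate for mean-field variational inference in deep networks under a spike-and-slab prior. Their argument uses tests, covering numbers, a sieve and tail bounds on the number of active edges. We give a self-contained proof that needs none of these. It consists of one perturbation estimate for the network and two applications of the Donsker--Varadhan inequality. The prior, the variational family and the untempered likelihood are unchanged. The proof also gives a stronger conclusion: a finite-sample oracle inequality in which the original factor $\log^{2\beta}n$, $\beta>1$, becomes $1+\log n/\log N$, where $N\ge2$ is the width. We show that at width one the original statement fails unless the depth is restricted.
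\end{abstract}

\section{Introduction}

A spike-and-slab prior lets a Bayesian neural network choose its own edges, and a mean-field approximation makes the resulting posterior computable. The main theorem of \citet[Theorem 4.1]{Bai2020} says that this approximation converges, up to logarithms, as fast as if the best sparsity level were known.

The difficulty is that the likelihood is not tempered. If it is raised to a power below one, a single change of measure bounds the Hellinger risk by the variational objective. At power one this is false for general priors \citep[Section 4.4]{Zhang2006}, and some control of the whole model is required. We observe that, for this prior, the control comes from a computation that is needed anyway. To bound the objective, one places a narrow Gaussian around the best sparse network. Placing such a Gaussian around \emph{every} network does the work of the tests and the entropy bound.

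\paragraph{Related work.}
\citet{Bai2020} follow the testing approach of \citet{Pati2018}. The general theorems of \citet{ZhangGao2020} and \citet{OhnLin2024} also assume tests, and \citet{Jantre2021} obtain related rates for node selection. Test-free bounds for tempered posteriors and their approximations go back to \citet{BarronCover1991} and \citet{Zhang2006}; see also \citet{Alquier2020} and \citet{Yang2020}. They are applied to networks by \citet{Cherief2020}, \citet{Castillo2025} and \citet{Nguyen2026}. These results concern other procedures than the one studied here.

The closest argument we know for the untempered case is \citet[Corollary 3.3]{Zhang2006}. It avoids tests, but requires a cover of the parameter space, a bound on the upper-bracketing radius of each cell, and a weighted sum of fractional powers of the prior masses of the cells. Our proof constructs no cover.

Several of our ingredients are known. The Gaussian around the best network is from \citet[Appendix G]{Cherief2020}, and the layerwise estimate behind it is standard \citep{Schmidt2020}. Obtaining a uniform bound by smoothing each parameter is a familiar PAC-Bayes device \citep{Langford2002,Neyshabur2018}. Our pointwise inequality \eqref{eq:pointwise} resembles the risk validity of a penalty in \citet{Chatterjee2014}, and our function $K$ acts as a pseudo-penalty in the sense of \citet{Brinda2018}. Exponential decay of the prior is used to control posterior dimension in \citet{Castillo2012}.

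\paragraph{Detailed contributions.}
We combine these ideas into a proof with three steps. Let $K(\theta)$ be a suitable weighted sum of $\|\theta\|_0$ and $\|\theta\|_2^2$, and let $\ell_+(\theta)$ be the positive part of the log-likelihood ratio of the truth against $\theta$.
\begin{enumerate}
\item Any network can be smoothed, almost without changing its output, at a KL cost of about $K(\theta)$.
\item Consequently $n$ times the squared Hellinger loss is at most about $K(\theta)+\ell_+(\theta)$, for all $\theta$ at once.
\item The prior mean of $e^{K}$ is bounded, so the variational objective controls the average of $K+\ell_+$.
\end{enumerate}
The only general tool is inequality \eqref{eq:dv} below, which is a form of Jensen's inequality.

\section{Preliminaries}

\paragraph{Nonparametric regression.}
The data $D=(X_i,Y_i)_{i\le n}$ are i.i.d.\ from the law $P_0$ given by
\[
Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim\mathcal U([-1,1]^p),\qquad \epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2),
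\]
with $\epsilon_i$ independent of $X_i$ and $\sigma_\epsilon$ known. We write $\E$ for expectation over $D$. For functions, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum norm on $[-1,1]^p$ and the $L_2$ norm under the design law.

\paragraph{Deep neural network.}
A network with $L\ge1$ hidden layers of width $N$ and activation $\sigma$ computes
\[
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}-b_l)\quad(1\le l\le L),\qquad f_\theta(x)=h_{L+1}=W_{L+1}h_L+b_{L+1}.
\]
Its weights and biases form a vector $\theta\in\Theta=\mathbb R^T$, where $T=(L-1)N(N+1)+N(p+1)+N+1$. Let $P_\theta$ be the law of one observation when the regression function is $f_\theta$. The loss is the squared Hellinger distance
\begin{equation}\label{eq:hell}
d^2(\theta):=d^2(P_\theta,P_0)=\E_X\Bigl(1-\exp\bigl\{-[f_\theta(X)-f_0(X)]^2/(8\sigma_\epsilon^2)\bigr\}\Bigr)\le1 .
\end{equation}
The log-likelihood ratio $\ell(\theta)=\log(p_0(D)/p_\theta(D))$ satisfies
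\begin{equation}\label{eq:ell}
\ell(\theta)+V=\frac1{2\sigma_\epsilon^2}\sum_{i=1}^n(Y_i-f_\theta(X_i))^2,\qquad V:=\frac1{2\sigma_\epsilon^2}\sum_{i=1}^n\epsilon_i^2 .
\end{equation}
We put $\ell_\pm=\max(\pm\ell,0)$. For fixed $\theta$, Gaussian integration gives
\begin{equation}\label{eq:moments}
\E e^{-\ell(\theta)}=1,\qquad \E e^{-\ell(\theta)/2}=(1-d^2(\theta))^n\le e^{-nd^2(\theta)},\qquad \E\ell(\theta)=\frac{n\|f_\theta-f_0\|_2^2}{2\sigma_\epsilon^2}.
\end{equation}

\paragraph{Variational inference.}
For a prior $\pi$ and a family $\mathcal Q$, the variational posterior $\widehat q$ is a measurable minimizer over $\mathcal Q$ of
\[
\Omega(q)=\KL(q\|\pi)+\int\ell\,dq .
\]
This differs from the negative ELBO by a term free of $q$. The Donsker--Varadhan inequality states that, for any probability $q$ and any $\psi$ that is nonnegative or $q$-integrable,
\begin{equation}\label{eq:dv}
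\int\psi\,dq\le\KL(q\|\pi)+\log\int e^{\psi}\,d\pi .
\end{equation}
When the divergence is finite, it follows by applying Jensen's inequality to $\int\log\{e^{\psi}/(dq/d\pi)\}\,dq$.

\section{Sparse Bayesian deep learning with spike-and-slab prior}

The prior and the members of $\mathcal Q$ are the product measures
\[
\pi=\bigotimes_{i=1}^T\bigl\{\lambda\,\mathcal N(0,\sigma_0^2)+(1-\lambda)\delta_0\bigr\},\qquad
q=\bigotimes_{i=1}^T\bigl\{\phi_i\,\mathcal N(\mu_i,\sigma_i^2)+(1-\phi_i)\delta_0\bigr\},\quad \phi_i\in[0,1],
\]
where $\delta_0$ is the point mass at zero. Fix $B>0$. At sparsity level $s\in\{1,\dots,T\}$, the variational error and the approximation error are
\[
r_n(s)=\frac sn\Bigl\{(L+1)\log N+\log\bigl(p\sqrt{n/s}\bigr)\Bigr\},\qquad
\xi_n(s)=\inf_{\|\theta\|_0\le s,\ \|\theta\|_\infty\le B}\|f_\theta-f_0\|_\infty^2 .
\]
Let $s^*$ minimize their sum, and write $r_n^*=r_n(s^*)$ and $\xi_n^*=\xi_n(s^*)$. Set
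\[
H=(L+1)\log N+\log(p\sqrt n).
\]

Theorem 4.1 of \citet{Bai2020} assumes a 1-Lipschitz activation, a constant $\sigma_0$, the choice $-\log\lambda=\log T+\delta H$ for any constant $\delta>0$, and that $T\to\infty$, $r_n^*\to0$ and $r_n^*\asymp\xi_n^*$. It asserts that, with probability tending to one,
\begin{equation}\label{eq:original}
\int d^2(\theta)\,\widehat q(d\theta)\le C\varepsilon_n^{*2}+C_n'(r_n^*+\xi_n^*),\qquad \varepsilon_n^{*2}=r_n^*\log^{2\beta}n .
\end{equation}
Here $C$ is a constant, $C_n'$ is any sequence tending to infinity, and $\beta>1$ is arbitrary. (That paper uses the letter $\delta$ for $\beta$ as well.)

\section{Theoretical results}

We work at a fixed sample size $n\ge4$, so $L$, $N$, $p$ and $f_0$ may depend on $n$ in any way.

\begin{cond}\label{c:width}
The hidden layers have common width $N\ge2$.
\end{cond}
\begin{cond}\label{c:act}
$|\sigma(x)-\sigma(y)|\le|x-y|$ for all real $x,y$.
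\end{cond}
\begin{cond}\label{c:prior}
$\sigma_0>0$ and $\delta>0$ are constants, and $\lambda=T^{-1}e^{-\delta H}$.
\end{cond}

The original proof uses $N\ge2$ tacitly, since its final entropy estimate is a multiple of $\log N$. Appendix \ref{app:one} treats $N=1$. From now on $C$ denotes a constant that depends only on $\delta,\sigma_0,\sigma_\epsilon,|\sigma(0)|$ and $B$, and may change between occurrences. Define
\[
K(\theta)=\delta H\|\theta\|_0+\frac{\|\theta\|_2^2}{4\sigma_0^2},\qquad \kappa_n=1+\log_Nn .
\]

The first lemma smooths an arbitrary network inside the variational family.

\begin{lem}\label{lem:smooth}
Under Conditions \ref{c:width}--\ref{c:prior}, for every $\theta\in\Theta$ there is a nonrandom $q_\theta\in\mathcal Q$ such that
\begin{align}
\int\|f_\vartheta-f_\theta\|_\infty^2\,q_\theta(d\vartheta)&\le C/n^2,\label{eq:close}\\
\KL(q_\theta\|\pi)&\le2+C\bigl\{1+\log_N(1+\|\theta\|_\infty)\bigr\}K(\theta).\label{eq:cost}
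\end{align}
\end{lem}

The second lemma bounds the risk of any procedure by its expected objective.

\begin{lem}\label{lem:risk}
Under Conditions \ref{c:width}--\ref{c:prior}, every probability $q$ on $\Theta$ that depends measurably on the data satisfies
\[
n\,\E\int d^2(\theta)\,q(d\theta)\le C\kappa_n\bigl(\E\,\Omega(q)+4\bigr).
\]
\end{lem}

\begin{remark}
Lemma \ref{lem:risk} replaces Lemmas 4.2, A.2, A.4 and A.5 of \citet{Bai2020}. It also bypasses two steps there that need further justification. An entropy bound for bounded weights is applied to a sieve that restricts only $\|\theta\|_0$. Also, sums of the form $\sum_i\epsilon_i\int(f_0-f_\theta)(X_i)\,\widehat q(d\theta)$ are treated as Gaussian given the design, although $\widehat q$ depends on the noise.
\end{remark}

Comparing $\widehat q$ with the smoothing of a good sparse network gives the main result.

\begin{thm}\label{thm:main}
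Under Conditions \ref{c:width}--\ref{c:prior},
\begin{equation}\label{eq:oracle}
\E\int d^2(\theta)\,\widehat q(d\theta)\le C\Bigl(1+\frac{\log n}{\log N}\Bigr)(r_n^*+\xi_n^*).
\end{equation}
If moreover $\xi_n^*=O(r_n^*)$, then for every $\beta>1/2$ we have $\int d^2(\theta)\,\widehat q(d\theta)\le r_n^*\log^{2\beta}n$ with probability tending to one. In particular, \eqref{eq:original} holds.
\end{thm}

\begin{remark}
Inequality \eqref{eq:oracle} does not require $T\to\infty$, $r_n^*\to0$ or $r_n^*\asymp\xi_n^*$. If $N\ge n^c$ for a fixed $c>0$, it gives the rate $r_n^*+\xi_n^*$ with no additional logarithm.
\end{remark}

\begin{remark}
The proof uses only that $\Omega(\widehat q)\le\Omega(q_\theta)$. It therefore covers the exact posterior and any family containing $\mathcal Q$. If $\Omega$ is minimized only up to an error $\eta\ge0$, the right side of \eqref{eq:oracle} increases by $C\kappa_n\E\eta/n$, so the minimum need not be attained.
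\end{remark}

\section{Conclusion and discussion}

The theorem rests on two properties of the prior: it has enough mass near every network, as measured by $K$, and $e^K$ has bounded prior mean. The architecture matters only through Lemma \ref{lem:smooth} and a count of the parameters. The factor $\kappa_n$ arises because we allow weights of order $\sqrt n$ when applying that lemma. We do not know whether this factor is necessary for deep, narrow networks.

\appendix

\section{Proofs of theoretical results}

We use $H\ge1$ and
\begin{equation}\label{eq:T}
\max(L+1,\,p+1)\le T\le2pN^{L+1}\le e^H .
\end{equation}
For the middle inequality, $T=N(p+2)+1\le2pN^2$ when $L=1$. Each further layer adds $N(N+1)\le2N^2$ to $T$, and adds at least $2N^2$ to $2pN^{L+1}$.

\subsection{Proof of Lemma \ref{lem:smooth}}

\begin{proof}
Let $M=1+|\sigma(0)|+\|\theta\|_\infty$. For $\vartheta\in\Theta$ put $t=\|\vartheta-\theta\|_\infty$ and $a=N(M+t)$. Fix an input, let $h_l$ and $h_l'$ be the layers computed by $\theta$ and $\vartheta$, and set $m_l=1+\|h_l\|_1$ and $\Delta_l=\|h_l'-h_l\|_1$. Then $m_0\le p+1$ and $\Delta_0=0$. Every later layer has at most $N$ units, so
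\begin{align*}
m_l&\le1+N\bigl(|\sigma(0)|+\|\theta\|_\infty m_{l-1}\bigr)\le a\,m_{l-1},\\
\Delta_l&\le N\bigl(\|\vartheta\|_\infty\Delta_{l-1}+t\,m_{l-1}\bigr)\le a\,(\Delta_{l-1}+t\,m_{l-1}).
\end{align*}
By induction, $m_l\le(p+1)a^l$ and $\Delta_l\le l(p+1)a^lt$. Taking $l=L+1$ and using $a\le NMe^t$ and \eqref{eq:T},
\begin{equation}\label{eq:lip}
\|f_\vartheta-f_\theta\|_\infty\le T^2(NM)^{L+1}\,t\,e^{Tt}.
\end{equation}

Let $G_1,\dots,G_T$ be independent standard normal variables. Define $q_\theta\in\mathcal Q$ as the law of
\[
\vartheta_i=\theta_i+\tau G_i\,1(\theta_i\ne0),\qquad \tau^{-1}=nT^3(NM)^{L+1}.
\]
Then $t\le\tau\|G\|_\infty$ and $T\tau\le1$, so \eqref{eq:lip} is at most $e^{2\|G\|_\infty}/(nT)$. The variable $e^{4\|G\|_\infty}$ is at most $\sum_i(e^{4G_i}+e^{-4G_i})$, which has mean $2Te^8$. This proves \eqref{eq:close}.

The divergence $\KL(q_\theta\|\pi)$ is a sum over coordinates. Since $\lambda\le1/T\le1/2$, those with $\theta_i=0$ contribute at most $-T\log(1-\lambda)\le2$ in total. Each of the others contributes
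\[
\log\frac1\lambda+\log\frac{\sigma_0}{\tau}+\frac{\tau^2+\theta_i^2}{2\sigma_0^2}-\frac12\le CH(1+\log_NM)+\frac{\theta_i^2}{2\sigma_0^2},
\]
because \eqref{eq:T} and $\log n\le2H$ give $\log(1/\lambda)\le(1+\delta)H$ and $\log(1/\tau)\le(6+\log_NM)H$. Summing, and using $M\le(1+|\sigma(0)|)(1+\|\theta\|_\infty)$, proves \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:risk}}

\begin{proof}
\emph{A bound for all $\theta$ at once.}
Write $\Delta=\|f_\vartheta-f_\theta\|_\infty$. The map $y\mapsto e^{-y^2/(8\sigma_\epsilon^2)}$ in \eqref{eq:hell} is $\sigma_\epsilon^{-1}$-Lipschitz, and we may apply $(x+y)^2\le(1+1/n)x^2+2ny^2$ to each term of \eqref{eq:ell}. This gives
\[
d^2(\theta)\le d^2(\vartheta)+\frac{\Delta}{\sigma_\epsilon},\qquad
\ell(\vartheta)\le\Bigl(1+\frac1n\Bigr)\ell(\theta)+\frac Vn+\frac{n^2\Delta^2}{\sigma_\epsilon^2}.
\]
Average over $\vartheta\sim q_\theta$. By \eqref{eq:close}, both $n\Delta$ and $n^2\Delta^2$ have mean at most $C$. Hence $\ell$, which is at least $-V$, is $q_\theta$-integrable, and
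\[
nd^2(\theta)-\ell_+(\theta)\le\int(nd^2-\ell/2)\,dq_\theta+V/n+C .
\]
Let $Z=\int e^{nd^2-\ell/2}\,d\pi$. By \eqref{eq:dv} and $\log Z\le Z$, the integral in the last display is at most $\KL(q_\theta\|\pi)+Z$. If $K(\theta)\le n$, then $\|\theta\|_\infty\le2\sigma_0\sqrt n$, and \eqref{eq:cost} yields
\begin{equation}\label{eq:pointwise}
nd^2(\theta)\le C\kappa_n\bigl\{K(\theta)+\ell_+(\theta)\bigr\}+Z+V/n+C .
\end{equation}
If $K(\theta)>n$, then \eqref{eq:pointwise} holds for any $C\ge1$, because $d^2\le1$. So it holds for every $\theta$. The variables $Z$ and $V$ do not depend on $\theta$. We have $\E V/n=1/2$, and $\E Z\le1$ by \eqref{eq:moments}.

\emph{The average of $K+\ell_+$.}
For standard normal $G$, the mean of $e^{G^2/4}$ is $\sqrt2$. The choice of $\lambda$ therefore gives
\[
\int e^K\,d\pi=\bigl(1-\lambda+\sqrt2\,\lambda e^{\delta H}\bigr)^T\le\bigl(1+\sqrt2/T\bigr)^T\le e^{\sqrt2}.
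\]
Apply \eqref{eq:dv} with $\psi=K+\ell_-$ and add $\int\ell\,dq$ to both sides. Since $\ell+\ell_-=\ell_+$ and $e^{\ell_-}\le1+e^{-\ell}$,
\[
\int(K+\ell_+)\,dq\le\Omega(q)+\log\int e^K(1+e^{-\ell})\,d\pi .
\]
By Jensen's inequality and $\E e^{-\ell}=1$, the last term has expectation at most $\log(2e^{\sqrt2})<3$. Thus $\E\int(K+\ell_+)\,dq\le\E\,\Omega(q)+3$. Integrating \eqref{eq:pointwise} against $q$ and taking expectations proves the lemma.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take any $\theta$ with $\|\theta\|_0\le s^*$ and $\|\theta\|_\infty\le B$, so that $K(\theta)\le Cs^*H$. Since $\Omega(\widehat q)\le\Omega(q_\theta)$, Lemma \ref{lem:smooth} and \eqref{eq:moments} give
\[
\E\,\Omega(\widehat q)\le\KL(q_\theta\|\pi)+\frac n{2\sigma_\epsilon^2}\int\|f_\vartheta-f_0\|_2^2\,q_\theta(d\vartheta)
\le Cs^*H+\frac n{\sigma_\epsilon^2}\|f_\theta-f_0\|_\infty^2 .
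\]
As $s^*\le T\le e^H$, we have $nr_n^*=s^*(H-\frac12\log s^*)\ge s^*H/2\ge1/2$. Taking the infimum over $\theta$ gives $\E\,\Omega(\widehat q)+4\le Cn(r_n^*+\xi_n^*)$, and Lemma \ref{lem:risk} proves \eqref{eq:oracle}.

If $\xi_n^*=O(r_n^*)$, the right side of \eqref{eq:oracle} is $O(r_n^*\log n)$. By Markov's inequality, $\int d^2\,d\widehat q$ exceeds $r_n^*\log^{2\beta}n$ with probability $O(\log^{1-2\beta}n)$, which tends to zero.
\end{proof}

The $L_2$ version in Theorem A.1 of \citet{Bai2020} follows as it does there. By concavity,
\begin{equation}\label{eq:concave}
1-e^{-y/(8\sigma_\epsilon^2)}\ge C_F\,y\quad\text{for }0\le y\le4F^2,\qquad C_F=\frac{1-e^{-F^2/(2\sigma_\epsilon^2)}}{4F^2}.
\end{equation}
Suppose $\|f_0\|_\infty\le F$, and let $\widehat q_F$ be $\widehat q$ conditioned on $\Theta_F=\{\theta:\|f_\theta\|_\infty\le F\}$. Then
\[
\int\|f_\theta-f_0\|_2^2\,\widehat q_F(d\theta)\le\frac{1}{C_F\,\widehat q(\Theta_F)}\int d^2(\theta)\,\widehat q(d\theta),
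\]
and Theorem \ref{thm:main} bounds the last integral.

\section{Networks of width one}\label{app:one}

This appendix explains Condition \ref{c:width} and is not used above. When $N=1$, the depth disappears from $H$ and from $r_n$.

\paragraph{Logarithmic depth.}
Suppose $N=1$ and $L=O(\log(np))$. For large $n$ we still have $T=2L+p+1\le e^H$, and $(L+1)\log M=O(H\log M)$. The proofs above then apply with $\log$ in place of $\log_N$, and \eqref{eq:original} holds.

\paragraph{Unrestricted depth.}
In general, no procedure satisfies \eqref{eq:original} at width one. Take $B=2$ and $p=L=\lceil n^{2/3}\rceil$, so that $T=3L+1$. Let $\sigma(y)=y$ for $y\ge0$ and $\sigma(y)=\sin y$ for $y<0$. With $\pi$ now denoting the number, define
\[
g_k(x)=\sin(2^{L-2}+\pi k\cdot x),\qquad k\in\{1,\dots,\lfloor2^{L/2}\rfloor\}^p .
\]
For large $n$, each $g_k$ is a width-one network with coefficients bounded by $2$. Indeed, the first layer computes $1+2^{2-L}\pi k\cdot x\ge0$, the next $L-2$ layers double their input, and $W_L=W_{L+1}=-1$.

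Let $\rho=r_n(T)\asymp n^{-1/3}\log n$, and consider the targets $f_0=g_k+\sqrt\rho\,1(x_1>0)$. Networks are continuous, so $\xi_n(s)\ge\rho/4$ for all $s$. Also $\xi_n(T)\le\rho$, so $r_n^*+\xi_n^*\le2\rho$. A network with at most $L$ nonzero coefficients has a zero weight matrix and is constant, so its distance from $f_0$ is at least $1-\sqrt\rho$. Hence $L<s^*\le T$ for large $n$, and $r_n^*\asymp\xi_n^*\asymp\rho$ uniformly in $k$. All the hypotheses of \eqref{eq:original} hold, and its right side tends to zero when $C_n'=\log n$.

The $g_k$ are orthogonal with $\|g_k\|_2^2=1/2$. By \eqref{eq:concave}, the corresponding laws are at Hellinger distance at least some constant $c>0$ from one another. Their $n$-sample KL divergences equal $A=n/(2\sigma_\epsilon^2)$, and their number $J$ satisfies $\log J\asymp n^{4/3}$. By Fano's inequality \citep{Cover2006}, any randomized rule for choosing among $J$ laws with pairwise divergences at most $A$ has average success probability at most $(A+\log2)/\log J$. Here this tends to zero.

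Apply this to the rule that draws $\theta\sim\widehat q$ and selects the law nearest to $P_\theta$. For some sequence $k=k_n$ we obtain $\E\,\widehat q\{d(\theta)<c/2\}\to0$. Therefore $\int d^2\,d\widehat q\ge c^2/8$ with probability tending to one, and \eqref{eq:original} fails.

\end{document}
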